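# A Self-Bounding Proof of Incentive Recovery under Calibrated Correction

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Problem Setup

A buyer often has to act on a supplier's claim long before the claim can be tested. A dataset, for instance, is purchased on its advertised quality, and its actual quality emerges only through use. Hu et al. [2026a] propose running an ordinary truthful mechanism on the claims and adjusting payoffs once noisy evidence arrives. Their main theorem assumes that the adjustment is strong enough and bounded, that the test is calibrated, and that benchmark utility is locally stable. It concludes that truthful reporting is individually rational and optimal up to $\mathcal O(s_k+\alpha_k)$, where $s_k$ is the resolution of the test and $\alpha_k$ is its calibration error.

We give a simpler proof under the same assumptions. The idea is that a misreport is exposed by the size of its own profit. A large gain requires a large lie, and a large lie rarely passes the test. The gain is therefore bounded by a nonincreasing function of itself, and the theorem can be read off from this one inequality. The resulting bound is explicit, holds at every index $k$ with $\alpha_k<1$, and is attained in an example.

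The only earlier proof we know is that of Hu et al. [2026a, Section D]. It fixes a radius proportional to $s_k$, takes $k$ large, and estimates the payoff separately inside and outside that radius. The argument outlined by Hu et al. [2026b] for a related procurement theorem also separates large exaggerations from other reports. We retain the elementary estimates of the former paper and change how they are combined; Section 2.3 gives the comparison. Weighing an illicit gain against an expected sanction goes back to Becker [1968] and is central to probabilistic verification [Caragiannis et al., 2012, Ball and Kattwinkel, 2025]. Inequalities with the unknown on both sides are a standard device in least-squares theory [Wainwright, 2019, Chapter 13]. Our proofs invoke no result from these works.

**Oracle benchmark.** The model and assumptions are those of Hu et al. [2026a]. Each agent $i$ has a type $\theta_i=(\theta_i^{\mathrm p},\theta_i^{\mathrm e})$. The private part $\theta_i^{\mathrm p}$ need never be revealed, whereas the environmental part $\theta_i^{\mathrm e}$, which lies in a normed space, can be tested later. A benchmark mechanism applied to reports $\widehat\theta=(\widehat\theta_i,\widehat\theta_{-i})$ gives the agent utility $U_i^*(\widehat\theta;\theta_i)$. The benchmark is individually rational and dominant-strategy incentive compatible in the private part. That is, for all $\widehat\theta_{-i}$ and $\hat\theta_i^{\mathrm p}$,

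$$
U_i^*(\theta_i,\widehat\theta_{-i};\theta_i)\ge 0,
\qquad
U_i^*(\theta_i,\widehat\theta_{-i};\theta_i)\ge U_i^*((\hat\theta_i^{\mathrm p},\theta_i^{\mathrm e}),\widehat\theta_{-i};\theta_i).
\tag{1}
$$

**Delayed correction.** After acting on the reports, the principal can lower the agent's utility as far as $U_i^-(\widehat\theta;\theta_i)$. The amount at stake is $\Delta_i:=U_i^*-U_i^-$. All constants in the assumptions below are uniform over agents, types, reports and instances.

**Assumption 1 (Sufficient correction technology).** For some $\kappa>0$ and $0<\overline\Delta<\infty$,

$$
U_i^*(\theta_i,\widehat\theta_{-i};\theta_i)-U_i^-(\widehat\theta;\theta_i)\ge\kappa,
\qquad
0\le\Delta_i(\widehat\theta;\theta_i)\le\overline\Delta .
\tag{2}
$$

## 2 Main Results

### 2.1 Calibrated correction

In instance $k=1,2,\dots$, evidence $X_k$ is converted into a score $\phi_{ik}(\widehat\theta,X_k)\in[0,1]$. Expectations are taken over $X_k$ under the true environmental type.

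**Assumption 2 (Calibrated verification).** There are sequences $0\le\alpha_k\to0$ and $0<s_k\to0$, and a nonincreasing function $\rho:[0,\infty)\to[0,1]$ vanishing at infinity, for which every report that generates evidence satisfies

$$
\mathbb E[\phi_{ik}]\ge1-\alpha_k\quad\text{if }\hat\theta_i^{\mathrm e}=\theta_i^{\mathrm e},
\tag{3a}
$$

$$
\mathbb E[\phi_{ik}]\le\rho\big(\|\hat\theta_i^{\mathrm e}-\theta_i^{\mathrm e}\|/s_k\big).
\tag{3b}
$$

When $\alpha_k<1$, calibrated correction gives the agent

$$
\hat U_i(\widehat\theta;\theta_i,X_k):=U_i^-(\widehat\theta;\theta_i)+\frac{\phi_{ik}(\widehat\theta,X_k)}{1-\alpha_k}\,\Delta_i(\widehat\theta;\theta_i).
\tag{4}
$$

We call the factor $1/(1-\alpha_k)$ the *uplift*. As in the original model, evidence is generated whenever the report has positive benchmark utility. A report that generates no evidence is left uncorrected. We encode this by setting $\phi_{ik}=1-\alpha_k$, so that (3a) and (4) cover such reports too.

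### 2.2 Incentive recovery from one inequality

For fixed $\theta_i$ and $\widehat\theta_{-i}$, let $B_i(e):=\sup_{\hat\theta_i^{\mathrm p}}U_i^*((\hat\theta_i^{\mathrm p},e),\widehat\theta_{-i};\theta_i)$ be the best benchmark utility available with environmental report $e$.

**Assumption 3 (Benchmark stability).** For some $L_B<\infty$ and $r_0>0$,

$$
B_i(e)-B_i(\theta_i^{\mathrm e})\le L_B\|e-\theta_i^{\mathrm e}\|
\qquad\text{whenever }\|e-\theta_i^{\mathrm e}\|\le r_0 .
\tag{5}
$$

Our bound involves two constants,

$$
L:=\max\{L_B,\ \overline\Delta/r_0\},
\qquad
C:=\sup\{t\ge0:\ \overline\Delta\rho(t)>\kappa\},
\tag{6}
$$

with $\sup\emptyset=0$. Since $\rho$ vanishes at infinity, $C$ is finite.

**Theorem 1.** *Suppose that the benchmark satisfies (1) and that Assumptions 1–3 hold. For every $k$ with $\alpha_k<1$, and all $i$, $\theta_i$ and $\widehat\theta_{-i}$, the truthful report has nonnegative expected utility, and*

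$$
\sup_{\widehat\theta_i}\mathbb E\big[\hat U_i(\widehat\theta_i,\widehat\theta_{-i};\theta_i,X_k)\big]
-\mathbb E\big[\hat U_i(\theta_i,\widehat\theta_{-i};\theta_i,X_k)\big]
\le CL\,s_k+\frac{\alpha_k}{1-\alpha_k}\,\overline\Delta .
\tag{7}
$$

Once $\alpha_k\le1/2$, the right side is at most $CLs_k+2\overline\Delta\alpha_k$. It is therefore $\mathcal O(s_k+\alpha_k)$, uniformly over agents, types and opponents' reports. This is the full statement of Theorem 1 of Hu et al. [2026a].

The proof is in Section A.1. Let $G$ be what a report would gain over the truthful benchmark utility if there were no uplift. A report with $G>0$ lies at distance at least $G/L$ from the true environmental type, so its expected score is at most $\rho(G/(Ls_k))$. On the other hand, it must win back $\kappa+G$ out of a stake of at most $\overline\Delta$. Hence

$$
\kappa+G\le\overline\Delta\,\rho\Big(\frac{G}{Ls_k}\Big),
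\tag{8}
$$

which forces $G\le CLs_k$. The uplift accounts for the other term in (7).

### 2.3 Comparison with the original proof

The original proof is already elementary, and three of its ingredients reappear here: the lower bound for a truthful agent, the bound on benchmark gains from stability, and the bound on the score from (3b). Two changes simplify the rest.

First, we subtract the uplift once, at the start. The original argument carries $1/(1-\alpha_k)$ through both of its cases. It must therefore choose a cutoff with slack and then wait until $\alpha_k$ is small enough to fit within that slack. In (8), $\alpha_k$ does not appear.

Second, we substitute the stability bound into the score bound, which eliminates the distance from the truth. There is then no radius to choose and no pair of payoff estimates for near and far reports. Both of the original largeness conditions on $k$ disappear, and the derivation of (7) never uses $\alpha_k\to0$ or $s_k\to0$.

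The substitution needs stability at all distances. This follows from the standard observation that a bounded function with a local linear upper bound also has a global one. Checking it takes one comparison with $r_0$, which involves neither $k$ nor the verifier, and it replaces $L_B$ by $L$. Remark 1 in Section A.1 recovers $L_B$ for large $k$.

## 3 An Illustration of Sharpness

Under the stated assumptions, neither term of (7) can be reduced.

**Proposition 2.** *For any sequences $\alpha_k\in[0,1)$ and $s_k\in(0,1]$ tending to zero, there is a single-agent model satisfying (1) and Assumptions 1–3, with $C=L=1$ and $\overline\Delta=2$, in which one type attains equality in (7) for every $k$.*

The example, given in Section A.2, uses a deliberately unfavorable verifier. Particular tests may do better than the bound.

## A Proof

### A.1 Proof of Theorem 1

Fix $k$, $i$, $\theta_i$ and $\widehat\theta_{-i}$, and let $V:=U_i^*(\theta_i,\widehat\theta_{-i};\theta_i)$. For a report $\widehat\theta_i$, omit arguments and the subscript $i$, and write

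$$
p:=\mathbb E[\phi_{ik}],\qquad d:=\|\hat\theta_i^{\mathrm e}-\theta_i^{\mathrm e}\|,\qquad G:=U^-+p\Delta-V .
$$

By (4), $\mathbb E[\hat U]=U^-+p\Delta/(1-\alpha_k)$. The truthful report has $p\ge1-\alpha_k$, so it earns at least $U^-+\Delta=V\ge0$. An arbitrary report earns

$$
\mathbb E[\hat U]=V+G+\frac{\alpha_k}{1-\alpha_k}\,p\Delta\le V+G+\frac{\alpha_k}{1-\alpha_k}\,\overline\Delta .
$$

It remains to show that $G\le CLs_k$, and we may assume $G>0$. We have

$$
G\le U^*-V\le Ld .
\tag{9}
$$

The first inequality holds because $p\le1$. For $d\le r_0$, the second follows from (5), since $U^*\le B_i(\hat\theta_i^{\mathrm e})$ and, by (1), $V=B_i(\theta_i^{\mathrm e})$. For $d>r_0$, it follows from (2), which gives $U^*-V\le U^*-U^-\le\overline\Delta\le Ld$.

By (9), $U^*>V\ge0$, so the report generates evidence. Applying in turn (2), then (3b) with $\Delta\le\overline\Delta$, and then (9) with the monotonicity of $\rho$, we obtain

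$$
\kappa<\kappa+G\le p\Delta\le\overline\Delta\,\rho\Big(\frac{d}{s_k}\Big)\le\overline\Delta\,\rho\Big(\frac{G}{Ls_k}\Big).
\tag{10}
$$

By the definition of $C$, this gives $G/(Ls_k)\le C$. ∎

**Remark 1.** Suppose the right side of (5) is replaced by $\omega(\|e-\theta_i^{\mathrm e}\|)$, for a nondecreasing $\omega\ge0$. Only the last inequality of (10) used Assumption 3, so $G>0$ still implies $d\le Cs_k$. This is the localization used by Hu et al. [2026a]. Once $Cs_k\le r_0$, it gives $G\le U^*-V\le\omega(Cs_k)$, so (7) holds with $\omega(Cs_k)$ in place of $CLs_k$. Taking $\omega(r)=L_Br$ recovers the original Lipschitz constant.

### A.2 Proof of Proposition 2

Take one agent with a single possible private type and with $\theta^{\mathrm e}\in[0,1]$. Set $U^*=\hat\theta^{\mathrm e}$ and $U^-=\hat\theta^{\mathrm e}-2$. Then (1) holds, and Assumption 1 holds with $\kappa=1$ and $\overline\Delta=2$. Assumption 3 holds with $L_B=1$ and $r_0=2$, so $L=1$.

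Let the evidence be $X_k=\theta^{\mathrm e}$. With $d=|\hat\theta^{\mathrm e}-X_k|$, define

$$
\phi_k=\begin{cases}1-\alpha_k,& d=0,\\ 1,&0<d\le s_k,\\ 0,& d>s_k.\end{cases}
$$

Assumption 2 holds with $\rho(t)=\mathbf 1\{t\le1\}$, so $C=1$.

By (4), type $\theta^{\mathrm e}=0$ earns $0$ when it reports truthfully. When it reports $s_k$, it earns

$$
s_k-2+\frac{2}{1-\alpha_k}=s_k+\frac{2\alpha_k}{1-\alpha_k},
$$

which equals the right side of (7). ∎
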